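\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Optimality Gap of Packet Management for the Age of Information over Memoryless Channels without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source generates independent, uniformly distributed status updates at Poisson times and reports them over a memoryless channel without feedback. Wang et al.\ derived the average age of information (AoI) of three packet management schemes for such a link, each with one optimized blocklength. We determine the most that any other scheme can gain over them, over all such channels. The other scheme may store any number of updates, code across them and decode at any time. It must meet the same bound on undetected errors, and it may not signal through the timing of its channel uses. We prove that its average AoI is at least the mean interarrival time plus the area under the optimal block error rate curve. Hence the best of the three schemes is always within a factor $\kappa=1/(2-4\ln\frac32)\approx2.6445$ of the optimum. We construct channels on which the ratio approaches $\kappa$ when undetected errors are forbidden or sufficiently rare. If the optimized retransmission scheme has an average AoI of $D$ mean interarrival times, then no scheme goes below $D\ln D/(D-1)$, and the same construction shows this to be sharp for every $D>1$. For preemptive rateless codes the sharp limit is $(D-1)/\ln D$, and it is approached on erasure channels with a buffer of one update.
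\end{abstract}

\section{Introduction}
A remote monitor acts on the last measurement that it has received, so the value of a monitoring link depends on how old that measurement is. The age of information (AoI) \cite{kaul} is the time since the measurement was generated. Measurements are usually short. Their transmission time and error probability are then tied together by the blocklength, and both affect the AoI.

Much work has gone into lowering the AoI of a single link. The benefit of discarding packets was established in \cite{costa}. Preemption rules for a given service time law were optimized in \cite{wfy,akar,li}. Fixed and incremental redundancy over erasure channels were compared in \cite{hs} for delay and in \cite{ynsz,nys} for AoI. The authors of \cite{ntn} asked for the minimum AoI over all codes on an erasure channel without feedback. They found it when an update fits in one symbol, and otherwise studied linear block codes.

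Wang et al.\ \cite{wang} combined packet management with finite blocklength coding, for Poisson updates, a buffer of one update and no feedback. They analyzed non-preemption (NP), preemption (PR) and retransmission (RT) schemes and optimized the blocklength of each. They also noted that another channel can be treated by substituting its block error rate (BLER). Age penalties for this model were studied in \cite{tang}. Recently, Wegener and Jorswieck \cite{wj} showed that a constant blocklength can be suboptimal without feedback. In their example, with updates generated at will, mixing two blocklengths lowers the average AoI from 423 to 413. These works fix the channel or the packet structure. To our knowledge, none of them bounds what an arbitrary code can gain on an arbitrary memoryless channel.

We find this bound and show that it is sharp. Throughout, updates are independent and uniform, there is no feedback, the timing of channel uses carries no content, and all schemes obey the same bound on undetected errors. Our contributions are as follows. (1) We prove a nonasymptotic lower bound on the AoI of all causal schemes in terms of the BLER curve. It puts the optimized NP scheme within a factor $\kappa\approx2.6445$ of the optimum, and it gives a load-dependent guarantee for RT. (2) We show that neither guarantee can be improved. The examples are discrete channels with large alphabets on which error detection is the bottleneck, and they require undetected errors to be absent or sufficiently rare. (3) We construct erasure channels, on which detection is free, where a buffer of one update suffices to approach two limits. These are the limit for preemptive rateless codes at every load, and a factor of two in the excess AoI in light traffic.

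The construction in (2) adapts the graphs of Alon and Lubetzky \cite{al}, which build on \cite{alon} and on the rank bound of Haemers \cite{haemers}. It also uses the known link between zero-error codes and error detection at low noise \cite{bls}. The construction in (3) rests on a branching process that produces a random walk with a prescribed passage time. We do not claim sharpness for the Gaussian channel.

\section{System Model}
\subsection{System Description}
Updates are generated at the points $\mathcal G=\{g_j\}$ of a Poisson process of rate $\lambda$ on the real line. Their contents $B_j$ are independent, uniform on $\{0,1\}^N$ and independent of $\mathcal G$. The channel is stationary and memoryless, and each use lasts $T_u$. Its alphabets are arbitrary, so a per-symbol input constraint is part of the channel. Energy constraints are discussed in Section V.

The schemes of \cite{wang} need the destination to recognize a failed packet. We make this requirement explicit, because a general scheme with a free test of correctness could simply try all $2^N$ values. Fix $\delta\in[0,1/2)$. A code of blocklength $m$ carries a uniform $N$-bit message and may use shared randomness. Its decoder either rejects or accepts an estimate, as in \cite{forney}. The code is \emph{reliable} if
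\[
\Pr\{\text{accept a wrong value}\}\le\delta\Pr\{\text{accept}\}.
\]
The case $\delta=0$ is perfect error detection. The BLER $\varepsilon(m)$ is the infimum of the rejection probability over reliable codes, and $p(m)=1-\varepsilon(m)$. The function $p$ is nondecreasing and $p(0)=0$. We assume that it is not identically zero.

\subsection{Packet Management Schemes}
Each scheme of \cite{wang} uses one blocklength $m$. NP sends an update once and drops the updates generated meanwhile. PR abandons the current packet whenever an update is generated. RT does the same, and also repeats the packet until the next generation. With $M=mT_u$, the average AoI derived in \cite{wang} can be written as
\begin{align}
\Delta_{NP}(m)&=\frac{M+1/\lambda}{p(m)}+\frac{M^2}{2(M+1/\lambda)},\label{np}\\
\Delta_{PR}(m)&=\frac{e^{\lambda M}}{\lambda p(m)},\label{pr}\\
\Delta_{RT}(m)&=\frac1\lambda+\frac{e^{\lambda M}-1}{\lambda p(m)}.\label{rt}
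\end{align}
Let $\Delta^*_{NP}$ and $\Delta^*_{RT}$ be the infima over $m\ge1$. Since $\Delta_{PR}(m)\ge\Delta_{RT}(m)$, the best of the three schemes achieves
\[
\Delta_{PM}=\min\{\Delta^*_{NP},\Delta^*_{RT}\}.
\]

\subsection{General Schemes and Their AoI}
In a general scheme, both ends know $\mathcal G$ and an independent shared random variable $\omega$. Channel uses occupy disjoint time intervals, chosen as a function of $(\mathcal G,\omega)$. An abandoned use has no output and is ignored. The input of a use is any function of $\mathcal G$, $\omega$ and the contents generated by the time it starts.

At time $t$, the destination uses all outputs received so far to name a generation time $r(t)\le t$ and to estimate the content of that update. The AoI is $\hat\Delta(t)=t-r(t)$. For all $t$ and $a$ we require
\begin{equation}\label{rel}
\Pr\{\text{wrong at }t,\ \hat\Delta(t)\le a\mid\mathcal G\}
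\le\delta\Pr\{\hat\Delta(t)\le a\mid\mathcal G\}.
\end{equation}
For $\delta=0$, this says that the estimate is never wrong. The average AoI is
\[
\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\E\{\hat\Delta(t)\}\,dt,
\]
and $\Delta^*$ is its infimum over all such schemes.

NP, PR and RT satisfy (\ref{rel}) if every transmission uses fresh shared randomness, including a uniform key added to the message. The outcomes of the transmissions are then independent, and each accepted value is wrong with probability at most $\delta$. Thus $\Delta^*\le\Delta_{PM}$.

Advance knowledge of $\mathcal G$ only strengthens our lower bounds. The schemes that we construct use $\mathcal G$ causally, and their destinations need it only for packet boundaries and time stamps.

\section{Performance Limits of Average AoI}
We first bound $\Delta^*$ by the BLER curve. We then use the fact that the optimized AoI of NP or RT constrains this curve at every blocklength.

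\subsection{A Lower Bound for All Schemes}
The destination can reach a small AoI by decoding any one of many recent updates, and it may choose which one after seeing the outputs. We handle this by hiding the same message in all of them.

Fix a scheme, a time $t$, a number $a>0$ and a realization of $\mathcal G$. Let $g$ be the first generation time in $[t-a,\infty)$. If $g>t$, then $\hat\Delta(t)>a$. Otherwise put $m=\lfloor(t-g)/T_u\rfloor$. We build a code of blocklength $m$ for a message $W$. Its two ends share $\omega$ and independent uniform keys $U_j\in\{0,1\}^N$, and they run the scheme with
\[
B_j=\begin{cases}U_j,&g_j<g,\\ U_j\oplus W,&g_j\ge g.\end{cases}
\]
These contents are independent and uniform, as the scheme requires.

The inputs of uses that start before $g$ do not depend on $W$, so the decoder can simulate their outputs. At most $m$ uses lie inside $[g,t]$. The encoder can compute their inputs because there is no feedback, and it sends them over the real channel, padded to length $m$. The decoder then runs the destination at time $t$. It accepts if $r(t)=g_j$ for some $g_j\ge g$, and in that case returns the estimate of $B_j$ plus $U_j$.

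The channel is memoryless, so this experiment has the same law as the scheme. The code accepts exactly when $\hat\Delta(t)\le a$, and an accepted value is wrong exactly when the destination is wrong. By (\ref{rel}) the code is reliable. Therefore
\[
\Pr\{\hat\Delta(t)>a\mid\mathcal G\}\ge\varepsilon(m).
\]

The variable $X=g-(t-a)$ is exponential with rate $\lambda$. Let $K\in\{1,2,\dots,\infty\}$ be independent of $X$, with $\Pr\{K>m\}=\varepsilon(m)$. Averaging over $\mathcal G$ gives
\[
\Pr\{\hat\Delta(t)>a\}\ge\Pr\{X+T_uK>a\}.
\]
Integrating over $a$ completes the proof of our first result.

\begin{theorem}\label{t1}
For every memoryless channel and every scheme of Section II-C, the AoI at any time is stochastically at least $X+T_uK$. In particular,
\begin{equation}\label{area}
\Delta^*\ge\frac1\lambda+T_u\sum_{m\ge0}\varepsilon(m).
\end{equation}
\end{theorem}

\subsection{Non-Preemption Scheme}
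Put $d=\Delta^*_{NP}$. For $u=mT_u+1/\lambda$, (\ref{np}) gives $d\le u/p(m)+u/2$. If $u\le2d/3$, this means $p(m)\le2u/(2d-u)$. The last expression increases with $u$, so
\[
\Pr\{1/\lambda+T_uK\le u\}\le\frac{2u}{2d-u}
\]
for every real $u\in[0,2d/3]$. The right side of (\ref{area}) is the mean of $1/\lambda+T_uK$. It is therefore at least
\[
\int_0^{2d/3}\Big(1-\frac{2u}{2d-u}\Big)du=\Big(2-4\ln\frac32\Big)d.
\]

\begin{theorem}\label{t2}
For every memoryless channel and all $N$, $\lambda$, $T_u$ and $\delta$,
\[
\Delta_{PM}\le\Delta^*_{NP}\le\kappa\Delta^*,\qquad
\kappa=\frac1{2-4\ln(3/2)}.
\]
\end{theorem}

In \cite{wang} the formulas are evaluated with the ordinary minimum error probability $\varepsilon_o(m)$, so detection is free. A reliable code is correct with at least $1-\delta$ times its acceptance probability, which gives
\begin{equation}\label{ord}
1-\varepsilon_o(m)\ge(1-\delta)p(m).
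\end{equation}
Hence the optimized value of (\ref{np}) computed with $\varepsilon_o$ is at most $\kappa\Delta^*/(1-\delta)$.

\subsection{Retransmission Scheme}
Put $D=\lambda\Delta^*_{RT}>1$. By (\ref{rt}), $p(m)\le(e^{\lambda M}-1)/(D-1)$ for every $m$. So $\lambda T_uK$ is stochastically at least a variable $V$ with density $e^x/(D-1)$ on $[0,\ln D]$. Direct integration gives
\begin{equation}\label{V}
1+\E\{V\}=\frac{D\ln D}{D-1},\qquad \E\{e^{-V}\}=\frac{\ln D}{D-1}.
\end{equation}
By (\ref{area}), the first quantity is a lower bound on $\lambda\Delta^*$.

A natural improvement of RT keeps its preemption rule and replaces repetition by a rateless code. In such a \emph{preemptive rateless scheme}, each update is encoded separately by the same code, with independent randomness. It is accepted after a random number $\tau$ of uses unless it is preempted first. We require every truncation of the code to be reliable, so $\tau$ is stochastically at least $K$. A preemptive M/G/1/1 queue with service time $S$ has average AoI $1/(\lambda\E\{e^{-\lambda S}\})$ \cite{nys}. Thus
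\begin{equation}\label{pre}
\lambda\Delta=1/\E\{e^{-\lambda T_u\tau}\}\ge1/\E\{e^{-V}\}.
\end{equation}

\begin{theorem}\label{t3}
On every memoryless channel, with $D=\lambda\Delta^*_{RT}$,
\begin{equation}\label{rtall}
\lambda\Delta^*\ge\frac{D\ln D}{D-1},
\end{equation}
and every preemptive rateless scheme satisfies
\begin{equation}\label{rtpre}
\lambda\Delta\ge\frac{D-1}{\ln D}.
\end{equation}
\end{theorem}

If $\lambda\to0$ with everything else fixed, then $D\to1$ and the right side of (\ref{rtall}) is $1+(D-1)/2+O((D-1)^2)$. So the excess of the AoI over $1/\lambda$ can at best be halved in light traffic:
\begin{equation}\label{light}
\limsup_{\lambda\to0}\frac{\Delta_{PM}-1/\lambda}{\Delta^*-1/\lambda}\le2.
\end{equation}

\section{Tightness of the Limits}
Tightness needs two things. The optimal block codes of a memoryless channel must follow the extremal curves of Section III. In addition, a single scheme must attain (\ref{area}), which amounts to running an optimal code in every time window at once.

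\subsection{Two Target Curves}
For an integer $n\ge2$ and $0\le m\le n$, define
\[
F_{NP}(m)=\frac{2m}{3n-m},\qquad F_{RT}(m)=\frac{D^{m/n}-1}{D-1},
\]
where $D>1$ is fixed. Both curves equal 1 for $m\ge n$. Suppose that, for one of these curves $F$, a channel satisfies
\begin{equation}\label{close}
|p(m)-F(m)|\le n^{-2}\quad\text{for all }m.
\end{equation}
Since $F(1)$ has order $1/n$, we then have $p(m)\le(1+O(1/n))F(m)$ uniformly in $m\ge1$.

Take $F=F_{NP}$ first. Each of (\ref{np})--(\ref{rt}) is at least $M/p(m)+M/2$. For (\ref{np}), use $M^2/(M+1/\lambda)\ge M-1/\lambda$. For (\ref{rt}), use $e^x-1\ge x+x^2/2$ and $1/\lambda+\lambda M^2/2\ge M$. Moreover, $m/F_{NP}(m)+m/2\ge3n/2$ for every $m\ge1$. Hence, as $n\to\infty$,
\begin{align}
\Delta_{PM}&\ge(1-o(1))\,3nT_u/2,\label{a1}\\
\sum_{m\ge0}(1-F_{NP}(m))&\sim n\int_0^1\frac{3(1-v)}{3-v}\,dv=\frac{3n}{2\kappa}.\label{a2}
\end{align}

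Next take $F=F_{RT}$ and $\lambda T_u=(\ln D)/n$. With $p=F$, (\ref{rt}) equals $D/\lambda$ for $1\le m\le n$ and is larger for $m>n$. So (\ref{close}) and a Riemann sum give
\begin{equation}\label{a3}
\lambda\Delta^*_{RT}\to D,\qquad
\lambda T_u\sum_{m\ge0}(1-F_{RT}(m))\to\E\{V\}.
\end{equation}

\subsection{Channels with a Prescribed BLER Curve}
Let $G$ take values in $[0,1]$ and satisfy
\begin{equation}\label{ifra}
\begin{gathered}
G(0)=1,\qquad G(m)=0\ \text{ for }m\ge n,\\
G(m)^{1/m}\ \text{is nonincreasing for }m\ge1.
\end{gathered}
\end{equation}
The last condition is the increasing failure rate average property, which arises for lifetimes of monotone systems \cite{bem}. Both curves $1-F_{NP}$ and $1-F_{RT}$ have it, since they start at 1 and are concave, hence log-concave, on $[0,n)$.

We build a channel whose BLER curve is close to $G$. It has a random state, and an error-free transmission can be verified once the states seen form a suitable set. Until then, no code can verify more than a negligible fraction of its messages. Fix a small $\eta>0$.

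\subsubsection{States}
The states $s_i$ are independent and uniform on $\{1,\dots,k\}$. Call a set $A$ of states \emph{blocked} if it is empty or
\[
\max A\le k\,G(|A|)^{1/|A|}.
\]
By (\ref{ifra}), every subset of a blocked set is blocked. As $k\to\infty$, the states $s_1,\dots,s_m$ are distinct with probability tending to one. So they form a blocked set with probability tending to $G(m)$. Fix $k$ such that this probability is within $\eta$ of $G(m)$ for all $m\le n$.

\subsubsection{The channel}
Let $N=P^2$ and $R=(N+1)^{2P}$. Take the integer $P$ so large that $(P,2P]$ contains at least $2^k$ primes and
\begin{equation}\label{rank}
R^{n^2}\le\eta\,2^N.
\end{equation}
This is possible by the prime number theorem and because $\log R=O(P\log P)$. Assign to each blocked set $A$ its own prime $q_A\in(P,2P]$. Let $E_s\subseteq\{0,1\}^N$ consist of the zero word and all words whose Hamming weight is divisible by $q_A$ for some blocked set $A$ containing $s$.

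A nonzero weight is at most $P^2$, so at most one of these primes divides it. If a nonzero word lies in $E_s$ for all $s$ in a set $S$, then $S$ is contained in a single blocked set and is itself blocked. Thus
\begin{equation}\label{cap}
\bigcap_{s\in S}E_s=\{0\}\quad\text{if $S$ is not blocked}.
\end{equation}

The input of one channel use is a tuple of $n$ words of $N$ bits. The output consists of the state $s$ and the input plus a noise tuple, added modulo 2. With probability $1-\eta$ the noise is zero. With probability $\eta$ it is drawn uniformly from $E_s^n$.

\subsubsection{Block codes}
Take a reliable code of blocklength $1\le m\le n$. Condition on its shared randomness, which we may assume includes all randomness of the encoder and decoder. Condition also on the states, and suppose that $A=\{s_1,\dots,s_m\}$ is blocked. Call two codewords \emph{confusable} if their difference is a possible noise sequence. Call a message \emph{good} if the decoder accepts it correctly when the noise is zero.

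We first count the good messages whose codeword is confusable with that of no other message. Put $q=q_A$, and define over $\mathbb F_q$ the matrix
\[
H(x,y)=1-d_H(x,y)^{q-1},\qquad x,y\in\{0,1\}^N,
\]
where $d_H$ is the Hamming distance. For fixed $y$, $d_H(x,y)$ is an affine function of the bits of $x$. Each column of $H$ is thus a polynomial of degree less than $q$ in $N$ variables, and $H$ has rank at most $R$. We have $H(x,x)=1$. If $x\oplus y\notin E_s$ for some $s\in A$, then $q$ does not divide $d_H(x,y)$, and $H(x,y)=0$ by Fermat's little theorem.

A codeword consists of $nm$ words. Pairwise nonconfusable codewords therefore index an identity submatrix of $H^{\otimes nm}$. By (\ref{rank}), there are at most $\eta2^N$ of them.

Let $J$ be the number of remaining good messages. For each of them, some other message produces its codeword at the output with probability at least $\beta=(\eta2^{-nN})^n$, and the decoder then accepts a wrong value. These error events are disjoint, because good messages have distinct codewords. Setting $J=0$ when $A$ is not blocked and averaging, we get $\beta\,\E\{J\}2^{-N}\le\delta$.

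Now let $\delta\le\delta_0=\eta\beta$. The probability that $A$ is blocked and the message is good is at most $2\eta$. In every other case, acceptance requires an unblocked state set, nonzero noise or a wrong value. Therefore
\begin{equation}\label{blk}
p(m)\le1-G(m)+(n+4)\eta.
\end{equation}

\subsubsection{A scheme that is never wrong}
Start use $i$ at time $iT_u$. Let $C_i$ be the content of the latest update generated by then, and send $(C_i,C_{i-1},\dots,C_{i-n+1})$. The destination \emph{certifies} $C_j$ once, for some $m\le n$, its first $m$ received copies agree and $\{s_j,\dots,s_{j+m-1}\}$ is not blocked. Agreeing copies have the same noise word, and this word is zero by (\ref{cap}). So a certified value is always correct. The destination reports the certified value of largest index.

Put $\theta=(n+1)\eta$. After $m\le n$ copies, a value is still uncertified with probability at most $G(m)+\theta$. The same rule applied to one message shows that $\varepsilon(m)\le G(m)+\theta$.

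During $[iT_u,(i+1)T_u)$, let $i-K'$ be the largest certified index. Considering $C_{i-m}$ gives $\Pr\{K'>m\}\le G(m)+\theta$ for $m\le n$. The values $C_{i-n},C_{i-2n},\dots$ are carried by disjoint sets of uses, so also $\Pr\{K'>m\}\le\theta^{\lfloor m/n\rfloor}$ for all $m$. Hence
\[
\E\{K'\}\le\sum_{m\ge0}G(m)+n\theta+\frac{n\theta}{1-\theta}.
\]
The variable $K'$ depends only on the states and the noise, so it is independent of $\mathcal G$. At time $(i-K')T_u$, the reported update thus has mean age $1/\lambda$. Averaging over the slot gives $\Delta=1/\lambda+T_u(\E\{K'\}+1/2)$. Together with (\ref{blk}), taking $\eta$ small proves the following.

\begin{lemma}\label{l1}
Let $G$ satisfy (\ref{ifra}) and let $\xi>0$. There are a discrete memoryless channel, a size $N$ and $\delta_0>0$ such that, for every $\delta\in[0,\delta_0]$, we have $|\varepsilon(m)-G(m)|\le\xi$ for all $m$, and
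\[
\Delta^*\le\frac1\lambda+T_u\Big(\sum_{m\ge0}G(m)+\frac12+\xi\Big)
\]
for all $\lambda$ and $T_u$.
\end{lemma}

Apply the lemma with $\xi=n^{-2}$, so that (\ref{close}) holds, and let $n\to\infty$. For $G=1-F_{NP}$, (\ref{a1}) and (\ref{a2}) give $\liminf\Delta_{PM}/\Delta^*\ge\kappa$. For $G=1-F_{RT}$, (\ref{a3}) and (\ref{V}) give $\limsup\lambda\Delta^*\le D\ln D/(D-1)$. Theorems \ref{t2} and \ref{t3} supply the reverse inequalities.

\begin{theorem}\label{t4}
Let $\delta=0$.
\begin{enumerate}
\item For every $\lambda$ and $T_u$, the supremum of $\Delta_{PM}/\Delta^*$ over all discrete memoryless channels and all $N$ equals $\kappa$.
\item For every $\lambda$ and $D>1$, there is a sequence of discrete memoryless channels, sizes $N$ and durations $T_u$ along which $\lambda\Delta^*_{RT}\to D$ and $\lambda\Delta^*\to D\ln D/(D-1)$.
\end{enumerate}
Each example also works for all sufficiently small $\delta>0$, with a threshold that depends on the example.
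\end{theorem}

\subsection{Erasure Channels}
The channels above are almost noiseless, and their BLER comes from the need to detect errors. We now realize the target curves on erasure channels, where detection is free. For this we need independent, identically distributed $Z_i\in\{1,\dots,n\}$ with
\begin{equation}\label{walk}
\Pr\{Z_1+\dots+Z_m\ge n\}=F(m),\qquad 1\le m\le n.
\end{equation}

\subsubsection{A random walk with a prescribed passage time}
Let $0=F(0)<F(1)<\dots<F(n)=1$. For $0\le i<n$ and $1\le j<n$, put
\begin{gather*}
f_i=F(n-i)-F(n-i-1),\\
\rho_j=f_j/f_{j-1},\qquad c_j=F(n-j)/(n-j).
\end{gather*}
Call a finite sequence $b_1,b_2,\dots$ \emph{admissible} if $b_1\ge0$ and $b_{j+1}\ge\rho_jb_j$ throughout. Assume that $\rho_j$ is nondecreasing and that both $(c_j)$ and $(c_j-c_{j+1})$ are admissible. We check these assumptions below. Note that $(f_j)_{j\ge1}$ is then admissible too.

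For $v\in[0,1]$, set $a_0=1-v+vf_0>0$ and $a_i=vf_i$ for $i\ge1$. Then $a_i\le\rho_ja_{i-1}$ for $1\le i\le j$. Consider the triangular system
\begin{equation}\label{tri}
\sum_{l=1}^ja_{j-l}\,x_l=b_j,\qquad j=1,2,\dots
\end{equation}
If $b$ is admissible, the solution is nonnegative, by the argument of Kaluza \cite{kaluza}. Indeed, $x_1=b_1/a_0\ge0$, and by induction
\[
a_0x_{j+1}=b_{j+1}-\sum_{l=1}^ja_{j+1-l}\,x_l\ge b_{j+1}-\rho_jb_j\ge0.
\]

Let $x_1(v),\dots,x_{n-1}(v)$ solve (\ref{tri}) for $b=c$, and put $x_n=0$. These functions are continuous and nonnegative. Subtracting consecutive equations gives, for $j\le n-2$,
\[
\sum_{l=1}^ja_{j-l}(x_l-x_{l+1})=(c_j-c_{j+1})+vx_1f_j.
\]
The right side is admissible. Hence $x_1\ge x_2\ge\dots\ge x_n=0$.

Now run a branching process without deaths during the time interval $[0,1]$. At time $1-v$, each individual independently gives birth to a litter of size $l\in\{1,\dots,n-1\}$ at rate $x_l(v)-x_{l+1}(v)$. Let $u(v,m)$ be the probability that the final population is at least $n$, given $m$ individuals at time $1-v$. Then $u(v,m)=1$ for $m\ge n$. For $1\le m<n$ we have $u(0,m)=0$, and the backward equation, summed by parts, reads
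\[
\partial_vu(v,m)=m\sum_{l=1}^{n-m}x_l\,[u(v,m+l)-u(v,m+l-1)].
\]

Substitute $u(v,m)=vF(m)$ for $m<n$. The bracket becomes $a_{n-m-l}$, so by (\ref{tri}) the right side is $mc_{n-m}=F(m)$. This equals the left side. The linear system has a unique solution, so $u(1,m)=F(m)$. The families of the $m$ initial individuals are independent and identically distributed. Their final sizes, capped at $n$, therefore satisfy (\ref{walk}).

It remains to check the assumptions. For $F_{NP}$,
\[
f_j=\frac{6n}{(2n+j)(2n+j+1)},\qquad c_j=\frac2{2n+j}.
\]
So $\rho_j=(2n+j-1)/(2n+j+1)$ increases, $c_{j+1}/c_j\ge\rho_j$, and $c_j-c_{j+1}=f_j/(3n)$.

For $F_{RT}$, put $\alpha=D^{1/n}$. Then $\rho_j=1/\alpha$, and $c_j$ is a positive constant times $\int_0^1\alpha^{w(n-j)}dw$. Both $(c_j)$ and $(c_j-c_{j+1})$ are thus nonnegative mixtures of geometric sequences with ratios $\alpha^{-w}\ge1/\alpha$. Finally, for $F(m)=m/n$ we have $\rho_j=1$ and $c_j=1/n$.

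\begin{lemma}\label{l2}
For each of the curves $F_{NP}$, $F_{RT}$ and $F(m)=m/n$, there is a distribution on $\{1,\dots,n\}$ that satisfies (\ref{walk}) exactly.
\end{lemma}

\subsubsection{The channel and the schemes}
Take $2^h\ge n^2$ and $N=nh$. Use $i$ of the channel carries $n$ elements of $\mathbb F_{2^h}$ and erases all but the first $Z_i$. Regard an update as a polynomial of degree less than $n$, and send its values at $n$ new points in each use. This Reed--Solomon code is decoded without error after $\tau\le n$ uses, where $\tau$ has distribution function $F$.

Conversely, given $Z_1,\dots,Z_m$ with sum less than $n$, the output takes at most $2^{N-h}$ values. Any decoder is then correct with probability at most $2^{-h}$. So (\ref{close}) holds for $\delta=0$, and it also holds with $1-\varepsilon_o$ in place of $p$.

For $F_{RT}$ with $\lambda T_u=(\ln D)/n$, use this code in a preemptive rateless scheme. Then
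\[
\E\{e^{-\lambda T_u\tau}\}=\frac{n(1-D^{-1/n})}{D-1}\to\frac{\ln D}{D-1}.
\]
By (\ref{pre}) and (\ref{a3}), the bound (\ref{rtpre}) is approached.

For $F(m)=m/n$, the same scheme has $\Delta-1/\lambda\to T_u(n+1)/2$ as $\lambda\to0$. Each of (\ref{np})--(\ref{rt}) exceeds $1/\lambda$ by at least $M/p(m)\ge nT_u/(1+1/n)$. The ratio of the two excesses thus approaches 2 for large $n$.

For $F_{NP}$, run NP with blocklength $n$, but decode each update after $\tau$ uses, as in \cite{ynsz}. Each early decoding lowers the area under the age curve by $(n-\tau)T_u$ times the gap between the last two admitted updates. These two factors are independent, so the average AoI falls by $(n-\E\{\tau\})T_u$. By (\ref{np}),
\[
\Delta\le1/\lambda+T_u(n/2+\E\{\tau\}).
\]
With (\ref{a1}) and (\ref{a2}), this gives $\liminf\Delta_{PM}/\Delta\ge3\kappa/(\kappa+3)$.

\begin{theorem}\label{t5}
Let $\delta=0$. Memoryless erasure channels of the above form, with schemes that store one update, come arbitrarily close to each of the following:
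\begin{enumerate}
\item equality in (\ref{rtpre}), for any given $D>1$;
\item the light-traffic factor 2 in (\ref{light});
\item the ratio $\Delta_{PM}/\Delta=3\kappa/(\kappa+3)\approx1.4055$.
\end{enumerate}
The same holds if (\ref{np})--(\ref{rt}) are evaluated with the ordinary error probability $\varepsilon_o$.
\end{theorem}

\section{Numerical Results}
Suppose that the optimized RT scheme has average AoI $2/\lambda$. By Theorem \ref{t3}, no scheme goes below $1.386/\lambda$, and no preemptive rateless scheme goes below $1.442/\lambda$. These conclusions need no further information about the memoryless channel.

When the BLER curve is known, (\ref{area}) says more. Consider the Gaussian channel of \cite{wang} with unit noise variance, and let $\varepsilon_o(m)$ refer to codewords of energy at most $m\gamma$. Suppose that a scheme spends energy at most $(m+m_0)\gamma$ in any $m$ consecutive uses, for an integer $m_0\ge0$. The code of Section III-A, padded with zeros to length $m+m_0$, then meets the codeword constraint. The proof of Theorem \ref{t1} and (\ref{ord}) give
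\begin{equation}\label{awgn}
\Delta\ge\frac1\lambda+T_u\sum_{m\ge m_0}\max\{\varepsilon_o(m)-\delta,0\}.
\end{equation}

Table \ref{tab} uses the parameters $N=150$, $\gamma=4.5$ dB and $T_u=0.006$ of \cite{wang}. It neglects $\delta$ and replaces $\varepsilon_o$ by the normal approximation \cite{ppv} used there, so its entries are estimates and not certified bounds. The last column is for $m_0=0$, and each unit of $m_0$ lowers it by at most $0.006$. The better scheme lies about 2\%, 10\% and 26\% above that column at the three rates. The room for improvement on this link is thus much smaller than the worst case $\kappa$.

\begin{table}[t]
\caption{Estimated average AoI on the Gaussian channel}\label{tab}
\centering
\begin{tabular}{c|ccc}
$\lambda$ & Optimized NP & Optimized RT & Bound (\ref{awgn})\\ \hline
0.10 & 11.26 & 11.18 & 10.94\\
0.33 & 4.35 & 4.37 & 3.97\\
1.00 & 2.43 & 3.00 & 1.94
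\end{tabular}
\end{table}

\section{Conclusions}
We compared fixed-blocklength packet management with all causal schemes for independent, uniform Poisson updates over a memoryless channel without feedback, under a common bound on undetected errors. Larger buffers, adaptive blocklengths and coding across updates together lower the average AoI by a factor of at most $1/(2-4\ln\frac32)$. With perfect error detection, this constant is exact over the class of discrete memoryless channels. We also found the exact limits, at every load, on improving the RT scheme by general schemes and by preemptive rateless ones. If error detection is given free to the three packet management schemes, while their competitor must never be wrong, the worst-case ratio lies between $3\kappa/(\kappa+3)$ and $\kappa$. We have not determined it in that case.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
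\bibitem{costa} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, 2016.
\bibitem{wfy} B. Wang, S. Feng, and J. Yang, ``When to preempt? Age of information minimization under link capacity constraint,'' arXiv:1812.05670.
\bibitem{akar} N. Akar, M. Moltafet, S. Ulukus, M. Codreanu, and R. D. Yates, ``Squeezing the most out of preemption for AoI minimization: Single-source case,'' arXiv:2607.19216.
\bibitem{li} A. Li, Y. \.Ince, and E. Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378.
\bibitem{hs} M. Heindlmaier and E. Soljanin, ``Isn't hybrid ARQ sufficient?'' arXiv:1411.4061.
\bibitem{ynsz} R. D. Yates, E. Najm, E. Soljanin, and J. Zhong, ``Timely updates over an erasure channel,'' arXiv:1704.04155.
\bibitem{nys} E. Najm, R. Yates, and E. Soljanin, ``Status updates through M/G/1/1 queues with HARQ,'' in \emph{Proc. IEEE ISIT}, 2017.
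\bibitem{ntn} E. Najm, E. Telatar, and R. Nasser, ``Optimal age over erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 9, 2022.
\bibitem{wang} R. Wang, Y. Gu, H. Chen, Y. Li, and B. Vucetic, ``On the age of information of short-packet communications with packet management,'' arXiv:1908.05447.
\bibitem{tang} Z. Tang, N. Yang, X. Zhou, and J. Lee, ``Average age of information penalty of short-packet communications with packet management,'' arXiv:2210.15672.
\bibitem{wj} M. Wegener and E. A. Jorswieck, ``Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules,'' arXiv:2608.02231.
\bibitem{al} N. Alon and E. Lubetzky, ``Privileged users in zero-error transmission over a noisy channel,'' \emph{Combinatorica}, vol. 27, 2007.
\bibitem{alon} N. Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol. 18, 1998.
\bibitem{haemers} W. Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
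\bibitem{bls} C. Bunte, A. Lapidoth, and A. Samorodnitsky, ``The zero-undetected-error capacity approaches the Sperner capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 7, 2014.
\bibitem{forney} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, no. 2, 1968.
\bibitem{bem} Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, ``A stochastic characterization of wear-out for components and systems,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\bibitem{kaluza} T. Kaluza, ``\"Uber die Koeffizienten reziproker Potenzreihen,'' \emph{Math. Z.}, vol. 28, 1928.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 5, 2010.
\end{thebibliography}

\end{document}
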